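# The Complexity of Proximal Stationarity at Every Stepsize for Non-convex Non-smooth Regularized Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic proximal methods find an $\epsilon$-stationary point of a regularized sum of $n$ smooth losses with $O(n+\sqrt n\,\epsilon^{-2})$ gradient evaluations, whether or not the regularizer is convex. For the $l_p$ penalties with $0\le p<1$, however, the origin is always stationary. The useful output of these methods is an approximate fixed point of the proximal gradient map. This guarantee strengthens with the stepsize $\eta$ and can be met up to $\eta=1/L$, where $L$ is the smoothness constant of the average loss. We determine its cost at every stepsize, up to a factor $\log^2 n$. At $\eta=1/L$ variance reduction can be useless: every randomized algorithm needs $\Omega(n\epsilon^{-2})$ evaluations, even if the regularizer only quantizes pairs of coordinates to three values. For coordinate-separable regularizers, a new method based on randomized rounding keeps the optimal $\sqrt n\,\epsilon^{-2}$ rate up to and including $1/L$.

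**Index Terms:** lower bounds, proximal methods, variance reduction, randomized rounding.

## I. Introduction

Sparse and quantized models are often trained by solving
$$\min_{x\in\mathbb R^d}F(x):=f(x)+r(x),\qquad f=\frac1n\sum_{i=1}^nf_i,\tag{1}$$
where each $f_i$ is $L_i$-smooth and $r$ may be non-convex and non-smooth. Write $\tilde L=\frac1n\sum_iL_i$, let $L\le\tilde L$ be a smoothness constant of $f$, and let $\Delta$ bound the initial optimality gap.

Xu, Jin and Yang [2] showed that $O(n+\sqrt n\,\epsilon^{-2})$ component gradients suffice to make $\operatorname{dist}(0,\hat\partial F(x))$ at most $\epsilon$ in expectation, where $\hat\partial$ is the Fréchet subdifferential. Liang, Tong, Ding, Pan and Bi [1] extended this to arbitrary sampling, and their ProxSARAH-AS needs $O(n+\sqrt n\tilde L\Delta/\epsilon^2)$ gradients. Peng, Tang and Jia [3] proved that this order is optimal for equal $L_i$, already when $r=0$. It may therefore seem that non-convex regularizers cost nothing extra and that little remains to improve.

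However, the criterion is empty for the regularizers that motivate [1]. If $r$ is the $l_0$ penalty or $\sum_c|x_c|^p$ with $0<p<1$, then $\hat\partial r(0)=\mathbb R^d$, so the origin is stationary for every data set. If $r$ is the indicator of a finite codebook, every feasible point is stationary.

The ProxSARAH-AS proof gives more than its statement. Its output satisfies
$$x\in\operatorname{prox}_{\eta r}\big(x-\eta(\nabla f(x)+e)\big)\quad\text{for some } e \text{ with } E\|e\|\le\epsilon,\tag{2}$$
at the stepsize of the method, which is at most $1/(4\tilde L)$. For convex $r$, condition (2) is the Fréchet criterion, whatever $\eta$ is. For non-convex $r$ it is stronger, and it excludes more points as $\eta$ grows. We ask how large $\eta$ can be in (2), and at what cost.

### A. Contributions

Put
$$\mu=\frac1\eta-L,\qquad\Lambda=\frac{\tilde L(\tilde L-L)}{\mu},$$
with $\Lambda=0$ if $\tilde L=L$, and $\Lambda=\infty$ if $\mu=0<\tilde L-L$. For $\eta>1/L$, condition (2) may have no solution. For all $0<\eta\le1/L$ we prove the following.

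- **A lower bound.** Every randomized algorithm needs
$$\Omega\Big(n+\frac{\Delta}{\epsilon^2}\min\{nL,\ \sqrt n\tilde L+\Lambda\}\Big)\tag{3}$$
oracle calls (Theorem 5.4). At $\eta=1/L$ this is $\Omega(nL\Delta/\epsilon^2)$ whenever $L<\tilde L$, so full gradients are optimal. The term $\Lambda$ comes from a regularizer that restricts each pair of coordinates to three points.

- **A matching upper bound.** A new method, ProxRound, attains (3) with $\Lambda\log^2n$ in place of $\Lambda$ (Corollary 4.5). In particular, the rate of [1] extends to $\eta=1/\tilde L$ for every regularizer.

- **No loss for separable regularizers.** If $r$ is a sum over single coordinates, the complexity is $\Theta(n+\min\{nL,\sqrt n\tilde L\}\Delta/\epsilon^2)$ at every $\eta\le1/L$ (Corollary 4.7 and Theorem 5.4). Blocks of size two are thus the smallest for which variance reduction can fail.

For example, let $\tilde L=2L$. The coefficient of $L\Delta/\epsilon^2$ is $\Theta(\sqrt n)$ for separable regularizers. For general regularizers it is
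$$\min\Big\{n,\ \sqrt n+\frac1{1-\eta L}\Big\},$$
up to $O(\log^2n)$, and it is $\Theta(n)$ at $\eta=1/L$.

### B. Other related work

**Fixed-point stationarity.** The exact form of (2) is the $L$-stationarity of Beck and Eldar [4]. Its dependence on the stepsize and the role of $1/L$ are known [5], as is the subdifferential that we use to measure it [6]. We know of no earlier lower bound that captures its dependence on $\eta$.

**Upper bounds.** With exact gradients, $\eta=1/L$ is covered by rates for the difference-of-convex (DC) algorithm [8]. The stochastic analyses in [1], [2] absorb the gradient error into a multiple of $(1/\eta-L)\|x_{t+1}-x_t\|^2$, which vanishes at $1/L$. Variance-reduced DC methods [9] assume strong convexity. Obtaining it by adding a quadratic to both DC parts amounts to decreasing $\eta$.

Our estimator uses nested and tree-based variance reduction [10], [11], random refreshes [12] and importance sampling [13]. Convex envelopes of penalties [7], [14], stochastic rounding [15] and rounding with a common threshold [16] are also established tools. The new steps are to use unbiased rounding in place of strong convexity, and to let the rounding threshold schedule the estimator.

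**Lower bounds.** We use a chain of hidden stages, following Carmon et al. [17]. Spreading each stage over all components behind a smooth gate is the idea of [3], and our term $\sqrt n\tilde L$ is a constrained variant of their bound. The term $\Lambda$ is new, and can exceed that bound by a factor of order $\sqrt n$.

## II. Preliminaries

**Notations.** Norms are Euclidean, $[n]=\{1,\dots,n\}$ with $n\ge2$, and $\kappa=\tilde L/L$. The symbols $O,\Omega,\Theta$ hide only universal constants. We call $r$ *separable* if $r(x)=\sum_cr_c(x_c)$. The Bregman divergence is $B_h(y,x)=h(y)-h(x)-\langle\nabla h(x),y-x\rangle$. If $h$ is convex and $M$-smooth, the standard cocoercivity inequality reads
$$\|\nabla h(y)-\nabla h(x)\|^2\le2M\,B_h(y,x).\tag{4}$$

**Definition 1 (Proximal residual).** For $r(x)<\infty$, let
$$\partial_\eta r(x)=\Big\{v:\ r(y)\ge r(x)+\langle v,y-x\rangle-\frac{\|y-x\|^2}{2\eta}\ \text{ for all }y\Big\},$$
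and let $\partial_\eta r(x)=\emptyset$ otherwise. Define $\mathcal R_\eta(x)=\operatorname{dist}(0,\nabla f(x)+\partial_\eta r(x))$, where the distance to the empty set is infinite.

We have $v\in\partial_\eta r(x)$ exactly when $x\in\operatorname{prox}_{\eta r}(x+\eta v)$. Hence (2) says that $E\mathcal R_\eta(x)\le\epsilon$. The residual is nondecreasing in $\eta$ and is at least $\operatorname{dist}(0,\hat\partial F(x))$, with equality for convex $r$.

**Definition 2 (IFO complexity).** A call to the incremental first-order oracle (IFO) at $(i,x)$ reveals $f_i(x)$ and $\nabla f_i(x)$. An algorithm may be randomized, may query any point, and knows $r$, $x_0$ and all constants. The complexity is the least worst-case expected number of calls needed to ensure $E\mathcal R_\eta(x_{\rm out})\le\epsilon$. The worst case is over all dimensions and all instances satisfying Assumption 1 with the given $n,\tilde L,L,\Delta$.

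### A. Assumptions

**Assumption 1.**

1. Each $\nabla f_i$ is $L_i$-Lipschitz with $L_i>0$, and $\nabla f$ is $L$-Lipschitz with $0<L\le\tilde L$.
2. The function $r:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and bounded below.
3. $F(x_0)-\inf F\le\Delta$.

The following fact fixes the range of stepsizes. All lemmas are proved in the Appendix.

**Lemma 2.1.** If $\eta\le1/L$, every global minimizer has $\mathcal R_\eta=0$. If $\eta>1/L$, then $\inf_x\mathcal R_\eta(x)$ can be arbitrarily large, even for the $l_0$ penalty in one dimension.

## III. Rounding Techniques

Write $F=\Phi-H$, where
$$\Phi=r+\frac{\|\cdot\|^2}{2\eta},\qquad H=\frac{\|\cdot\|^2}{2\eta}-f.$$
Let $\partial\Phi(x)$ be the set of slopes of affine minorants of $\Phi$ that are exact at $x$. Expanding the square in Definition 1 gives $\partial\Phi(x)=x/\eta+\partial_\eta r(x)$, so
$$\mathcal R_\eta(x)=\operatorname{dist}(\nabla H(x),\partial\Phi(x)).\tag{5}$$

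Let $\bar\Phi$ be the convex envelope of $\Phi$. A *rounding* of $\bar x\in\operatorname{dom}\bar\Phi$ is a finitely supported random point $X$ with
$$EX=\bar x,\qquad E\Phi(X)=\bar\Phi(\bar x).\tag{6}$$

**General rounding.** We use [7, Corollary 3.47]: if a proper lower semicontinuous function grows superlinearly, then its convex envelope is proper and lower semicontinuous, and each finite value of the envelope is attained by a convex combination of at most $d+1$ points. This applies to $\Phi$, so roundings exist.

**Threshold rounding.** If $r$ is separable, then $\bar\Phi=\sum_c\bar\Phi_c$. Each $\bar x_c$ lies on a possibly degenerate segment with ends $y_c,y'_c$, such that $\bar\Phi_c$ is affine on the segment and equals $\Phi_c$ at both ends. Write $\bar x_c=y_c+p_c(y'_c-y_c)$ with $p_c\in[0,1]$. Draw a single uniform $U\in(0,1)$ and set
$$X_c=y'_c\ \text{ if }U\le p_c,\qquad X_c=y_c\ \text{ otherwise}.$$

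Suppose a reference point $x$ has $\Phi_c(x_c)=\bar\Phi_c(x_c)$ for all $c$, as every output of this procedure does. If $x_c$ lies inside its segment, we cut the segment at $x_c$ and keep a part containing $\bar x_c$. We can then name the ends so that $x_c,y_c,\bar x_c,y'_c$ are in monotone order. We call the result *threshold rounding from $x$*.

For $r_c(y)=\lambda\mathbf 1_{y\ne0}$, put $a=\sqrt{2\lambda\eta}$. Then $\bar\Phi_c(y)=a|y|/\eta$ on $[-a,a]$ and $\bar\Phi_c=\Phi_c$ elsewhere. A coordinate with $|\bar x_c|<a$ is rounded to $a\operatorname{sign}(\bar x_c)$ with probability $|\bar x_c|/a$, and to zero otherwise.

## IV. The ProxRound Method

By monotonicity of $\mathcal R_\eta$, it suffices to treat $1/(2L)\le\eta\le1/L$. In this range $H$ is $3L$-smooth and $\mu$-strongly convex, where $\mu$ may be zero.

The method takes a damped step on the convex envelope and then rounds it. Rounding may cause a long jump, but in expectation the gradient error interacts only with the damped step.

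> **Algorithm 1: ProxRound**
>
> **Require:** $x_0$, horizon $T$, depth $J\ge0$, batch sizes $b_0,\dots,b_{J-1}$. Set the level $j_0=J$.
>
> For $t=0,\dots,T-1$:
>
> 1. If $j_t=J$, set $g_t=\nabla f(x_t)$. Otherwise let the *parent* $a(t)$ be the last earlier time of level greater than $j_t$. Draw $b_{j_t}$ independent indices with probabilities $L_i/(n\tilde L)$, and set
> $$g_t=g_{a(t)}+\frac1{b_{j_t}}\sum_{i\text{ drawn}}\frac{\tilde L}{L_i}\big(\nabla f_i(x_t)-\nabla f_i(x_{a(t)})\big).$$
> 2. Set $\bar x_t=\arg\min_y\{\bar\Phi(y)-\langle x_t/\eta-g_t,y\rangle+\frac L2\|y-x_t\|^2\}$.
> 3. Draw a rounding $x_{t+1}$ of $\bar x_t$ and a level $j_{t+1}$ by Rule G or Rule S.
>
> **Return** $x_{\rm out}$, drawn uniformly from $x_1,\dots,x_T$.

**Rule G (general $r$).** Use any rounding. Let $j_t$ be the largest $j\le J$ such that $2^j$ divides $t$.

**Rule S (separable $r$).** Use threshold rounding with a fresh uniform $U_t$, and set $j_1=J$. For $t\ge1$, round from $x_t$ and let $j_{t+1}$ be the largest $j\le J$ with $U_t\le2^{-j}$. A small $U_t$ thus triggers both a long jump and a large batch.

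### A. Unified analysis of ProxRound

Put $e_t=g_t-\nabla f(x_t)$, $\delta_t=x_{t+1}-x_t$ and $\bar\delta_t=\bar x_t-x_t$. Let $E_t$ denote expectation given everything before step 3 of iteration $t$, so that $E_t\delta_t=\bar\delta_t$. We measure progress by
$$D_t=\frac L2\|\bar\delta_t\|^2+B_H(x_{t+1},x_t),\qquad S=\sum_{t<T}ED_t.$$
The iterates take finitely many values, so $S$ is finite.

**Lemma 4.1.** For every $t$,
$$E_tD_t\le F(x_t)-E_tF(x_{t+1})+\frac{\|e_t\|^2}{2L},\qquad\mathcal R_\eta(x_{t+1})^2\le9\big(LD_t+\|e_t\|^2\big).$$

Let $\sigma^2(x,y)$ be the variance of $\frac{\tilde L}{L_i}(\nabla f_i(y)-\nabla f_i(x))$ under the sampling in step 1. For $j<J$ define
$$V_j=E\sum_{t<T:\ j_t=j}\sigma^2(x_{a(t)},x_t).$$

**Lemma 4.2.** Under either rule, $\sum_{t<T}E\|e_t\|^2\le\sum_{j<J}2^jV_j/b_j$.

**Theorem 4.3 (Complexity of ProxRound).** Suppose that for some finite $\Lambda'\ge0$ and all choices of the parameters,
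$$V_j\le\big(44\cdot2^j\kappa^2L+8\Lambda'\big)S\qquad(j<J).\tag{7}$$
Take $T=\lceil36L\Delta/\epsilon^2\rceil$ and
$$b_j=\big\lceil220\,\kappa^22^{(3j+J)/2}+16J2^j\Lambda'/L\big\rceil.$$
Then $E\mathcal R_\eta(x_{\rm out})^2\le\epsilon^2$. For a suitable $J$, the expected number of IFO calls is
$$O\Big(n+\frac\Delta{\epsilon^2}\min\{nL,\ \sqrt n\tilde L+\Lambda'\log^2n\}\Big).$$
The bound $O(n+nL\Delta/\epsilon^2)$ holds with $J=0$, without assuming (7).

*Proof.* Lemma 4.2 and (7) give
$$\sum_{t<T}E\|e_t\|^2\le\Big(\frac15\sum_{j<J}2^{(j-J)/2}+\frac12\Big)LS\le LS.$$
Summing the first inequality of Lemma 4.1 gives $S\le\Delta+S/2$, so $S\le2\Delta$. The second inequality then gives $\sum_{t<T}E\mathcal R_\eta(x_{t+1})^2\le36L\Delta$, which proves the accuracy claim.

The expected cost is at most
$$2n+(T-1)\Big(n2^{-J}+2\sum_{j<J}b_j2^{-j}\Big)=2n+O\Big(\frac{L\Delta}{\epsilon^2}\Big(n2^{-J}+\kappa^22^J+\frac{J^2\Lambda'}L\Big)\Big).$$
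With $J=0$ all gradients are exact and the cost is $nT$. This suffices if $\sqrt n<\kappa$. Otherwise use the better of $J=0$ and $J=\lfloor\log_2(\sqrt n/\kappa)\rfloor$. ∎

### B. ProxRound with general regularizers

The rounding errors form a martingale, so they accumulate more slowly than the damped steps. This is why $\Lambda$ below is not multiplied by $2^j$.

**Lemma 4.4.** Under Rule G with $\Lambda<\infty$, we have $V_j\le(12\cdot2^j\kappa^2L+8\Lambda)S$.

**Corollary 4.5 (Complexity with general regularizers).** For every $0<\eta\le1/L$, the IFO complexity is
$$O\Big(n+\frac\Delta{\epsilon^2}\min\{nL,\ \sqrt n\tilde L+\Lambda\log^2n\}\Big).$$

*Proof.* If $\Lambda=\infty$, take $J=0$. Otherwise, for $\eta\ge1/(2L)$, apply Theorem 4.3 with $\Lambda'=\Lambda$. For smaller $\eta$, run the method at $1/(2L)$. There $\Lambda\le\kappa^2L$, so Lemma 4.4 gives (7) with $\Lambda'=0$. ∎

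One may always choose $L=\tilde L$. Hence $O(n+\sqrt n\tilde L\Delta/\epsilon^2)$ calls suffice at $\eta=1/\tilde L$.

### C. ProxRound with separable regularizers

**Lemma 4.6.** Under Rule S, we have $V_j\le44\cdot2^j\kappa^2LS$.

Theorem 4.3 with $\Lambda'=0$ now gives the following.

**Corollary 4.7 (Complexity with separable regularizers).** For separable $r$ and every $0<\eta\le1/L$, the IFO complexity is $O(n+\min\{nL,\sqrt n\tilde L\}\Delta/\epsilon^2)$.

**Remark 1.** ProxRound uses the envelope $\bar\Phi$, rather than only the proximal map of $r$. For separable $r$ this is a one-dimensional computation. For general $r$ it may be expensive, and Corollary 4.5 concerns IFO calls only.

## V. Lower Bounds

The main example restricts each pair of coordinates to $(0,0)$, $(\beta,\alpha)$ or $(-\beta,\alpha)$, with $\beta\gg\alpha$. The last two codewords are far from the first, but their midpoint is close to it. A small available gain therefore certifies a large residual, while collecting that gain requires a long jump. The jump is long enough for the component gradients to change independently. Near $\eta=1/L$, it need not decrease $F$ by much.

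### A. Unified construction

Fix $C^\infty$ scalar functions with bounded first and second derivatives, as follows.

- $\Gamma$ is nondecreasing, equals $0$ on $(-\infty,\frac14]$ and equals $1$ on $[\frac12,\infty)$. Put $\theta(s)=\Gamma(s^2)$.
- $\rho(w)=w$ on $[-1,1]$, and $\rho$ is constant on each of $(-\infty,-2]$ and $[2,\infty)$. For $\tau\ge1$ put $\rho_\tau(w)=\tau\rho(w/\tau)$.
- $\psi$ is even and convex, vanishes on $[-\frac14,\frac14]$, and has $\psi''\ge1$ on $[\frac12,2]$.
- $\phi(s)=s^2/2$ on $[-1,1]$, and $0\le\phi''\le1$ everywhere.

Split the components into $k\le n$ groups, where group $m$ has $n_m\ge n/(2k)$ members. The variable $u=(s,w)$ consists of planar blocks $(s_b,w_b)$ indexed by $b\in[N]\times[k]\times[q]$.

For each stage $t\in[N]$ and group $m\in[k]$, choose one of the $q$ blocks $(t,m,\cdot)$ uniformly and independently. Call it a *key*, and write $(s_{tm},w_{tm})$ for its coordinates. Define
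$$A_t=\frac1k\sum_m\theta(s_{tm}),\qquad\gamma_t=\Gamma(A_t),\qquad\gamma_0=1,$$
$$P=\sum_{t=1}^N\gamma_{t-1}\sum_m\rho(w_{tm})+K\sum_{t,m}\big(\psi(s_{tm})+\psi(w_{tm})\big),$$
$$Z_m=\sum_{t=1}^N\gamma_{t-1}\Big[\frac n{n_m}\rho_\tau(w_{tm})-\sum_{m'}\rho_\tau(w_{tm'})\Big].$$
Note that $\sum_mn_mZ_m=0$. Adding $Z_m$ to $P$ hides the keys of the other groups as long as their coordinates are small.

To control large queries, we use the cutoff $\chi(u)=1-\Gamma(\|u\|^2/(4R^2))$. It equals $1$ for $\|u\|\le R$ and $0$ for $\|u\|^2\ge2R^2$.

**Lemma 5.1 (Curvature).** There are universal constants $K,C\ge1$ with the following properties. For all sufficiently large $R$, depending only on $N,k,\tau$, and every direction $\dot u=(\dot s,\dot w)$,
$$-\tfrac1{32}\|\dot u\|^2\le\nabla^2(\chi P)[\dot u,\dot u]\le C\|\dot u\|^2,$$
$$\big|\nabla^2(\chi Z_m)[\dot u,\dot u]\big|\le C\Big(\tau\|\dot s\|^2+\frac k\tau\|\dot w\|^2\Big).$$
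Moreover, $\|\nabla(\chi P)\|\le M$ for some $M$ independent of $R$ and $q$, and $|P(u)|\le CNk$ whenever all coordinates of $u$ lie in $[-1,1]$.

**Lemma 5.2 (Information).** Suppose a query $(m,u)$ returns the value and gradient of $\chi\cdot(P+Z_m)$ at $u$. For sufficiently large $q$, the output of any randomized algorithm making fewer than $Nk/4$ queries satisfies, with probability at least $1/2$,
$$\|u\|\ge R\quad\text{or}\quad A_N(u)<\tfrac12.\tag{8}$$

### B. The box instance and the quantizer instance

Set $x=(\beta s,\alpha w)$ and $x_0=0$. Let $r$ be the indicator of the set on which every block takes an allowed value. For $i$ in group $m$, put
$$f_i=f_0-\lambda\chi\cdot(P+Z_m),\qquad\text{so that}\qquad f=f_0-\lambda\chi P.$$
The parameters are
$$\lambda=\frac{2048\,C\epsilon^2}{kL'},\qquad\alpha^2=\frac{2C\lambda}{L'},\qquad N=\Big\lfloor\frac\Delta{C\lambda k}\Big\rfloor,$$
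together with the following.

| | Box instance | Quantizer instance |
|---|---|---|
| Allowed $(s_b,w_b)$ | $s_b=w_b\in[0,1]$ | $(0,0),\ (1,1),\ (-1,1)$ |
| $k$ | $n$ | $\min\{n,\lfloor\Lambda/(512C^2L)\rfloor\}$ |
| $L'$ | $\min\{L,\tilde L/\sqrt n\}$ | $L$ |
| $\tau$ | $\sqrt n$ | $32Ck/\kappa$ |
| $\beta^2$ | $\alpha^2$ | $C\lambda\tau/(\tilde L-L)$ |

The function $f_0$ does not depend on the keys. For the box, $f_0=\frac\lambda2\sum_bw_b$. For the quantizer,
$$f_0=\sum_b\Big[\Big(L\beta^2-\frac\lambda{16}\Big)\phi(s_b)+\Big(L\alpha^2-\frac\lambda{16}\Big)\phi(w_b)+\Big(\frac\lambda2-\frac{\alpha^2+\beta^2}{2\eta}\Big)w_b\Big].$$

We use the quantizer only when $k\ge\kappa^2$. In that case $\tilde L>L$ and $\tau\ge1$. Also $\beta^2\ge32C^2\lambda/L$ and $\mu\beta^2=32C^2\lambda kL/\Lambda\le\lambda/16$. Hence
$$\beta\ge\alpha,\qquad\mu(\alpha^2+\beta^2)\le\lambda/8.\tag{9}$$

After fixing these parameters, we choose $R$ large, and then $q$ large.

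**Lemma 5.3 (Validity and residual).** If $N\ge1$, both instances satisfy Assumption 1 with $L_i=\tilde L$. In both, every point satisfying (8) has $\mathcal R_\eta(x)>8\epsilon$.

### C. The complexity lower bound

**Theorem 5.4.** For all $n\ge2$, $0<L\le\tilde L$, $0<\eta\le1/L$ and $\Delta,\epsilon>0$, the IFO complexity is
$$\Omega\Big(n+\frac\Delta{\epsilon^2}\min\{nL,\ \sqrt n\tilde L+\Lambda\}\Big).$$
The same bound without $\Lambda$ holds for separable convex regularizers.

*Proof.* Suppose an algorithm makes at most $Q$ calls in expectation and achieves $E\mathcal R_\eta\le\epsilon$. Stop it if it tries to exceed $8Q$ calls. By Markov's inequality, it still achieves $\mathcal R_\eta\le8\epsilon$ with probability at least $3/4$.

First take $d=1$, and let $r$ be the indicator of $[-\Delta/(9\epsilon),\Delta/(9\epsilon)]$, with $x_0=0$. Let one uniformly chosen component be $\pm9n\epsilon x$ with a random sign, and let the others vanish. Only the minimizing endpoint has residual at most $8\epsilon$. Fewer than $n/4$ calls identify it with probability at most $\frac14+\frac34\cdot\frac12<\frac34$. Thus $Q=\Omega(n)$.

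Next take either instance of Section V-B. If $N\ge1$, Lemmas 5.2 and 5.3 give $8Q\ge Nk/4$. If $N=0$, then $kL'\Delta/\epsilon^2=O(n)$. In both cases
$$Q=\Omega(kL'\Delta/\epsilon^2).$$

For the box, $kL'=\min\{nL,\sqrt n\tilde L\}$. Rotating each block by $45^\circ$ turns its allowed set into $[0,\sqrt2\alpha]\times\{0\}$, which makes $r$ separable. This proves the second claim.

It remains to show that $Q=\Omega(W\Delta/\epsilon^2)$ for $W=\min\{nL,\Lambda\}$. Let $k$ be as in the quantizer instance.

- If $k\ge\kappa^2$, then $kL\ge W/(1024C^2)$, and the quantizer gives the bound.
- If $k<\kappa^2$, then $W\le512C^2(k+1)L\le1024C^2\tilde L^2/L$. Multiplying by $W\le nL$ gives $W\le32C\sqrt n\tilde L$, so the box gives the bound. ∎

**Remark 2.** The hard components are globally Lipschitz, as [1] also assumes. Their Lipschitz constants are large, but the ProxSARAH-AS bound does not depend on them.

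The regularizer can also be made real-valued. Replace it by $c$ times the sum of the blockwise distances to the allowed set, with $c>\operatorname{Lip}(f)+8\epsilon$. This leaves $\inf F$ unchanged and can only shrink $\partial_\eta r$ at feasible points. At any other point, each Fréchet subgradient of the new regularizer has norm at least $c$, so the residual exceeds $8\epsilon$.

## VI. Conclusion

The guarantee of Liang et al. can be strengthened, at the same order of oracle cost, to proximal stationarity at stepsize $1/\tilde L$ for all regularizers, and at the largest possible stepsize $1/L$ for separable ones. For regularizers that couple two coordinates the second improvement is impossible: as $\eta$ approaches $1/L$, the cost rises to that of full gradients. Two questions remain open. One is the factor $\log^2n$ in the transition range. The other is whether the general upper bound can be attained with few calls to the ordinary proximal map.

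## Appendix

### A. The range of stepsizes

**Proof of Lemma 2.1.** If $x$ minimizes $F$, then for all $y$,
$$r(y)-r(x)\ge f(x)-f(y)\ge-\langle\nabla f(x),y-x\rangle-\tfrac L2\|y-x\|^2.$$
So $-\nabla f(x)\in\partial_\eta r(x)$ when $\eta\le1/L$.

For $\eta>1/L$, take $r(x)=\lambda\mathbf 1_{x\ne0}$ and $a=\sqrt{2\lambda\eta}$. Then $\partial_\eta r(x)$ equals $[-a/\eta,a/\eta]$ at $0$, equals $\{0\}$ for $|x|\ge a$, and is empty elsewhere. Let every component be $\frac L2(x-c)^2$ with $c=\frac a2(1+\frac1{\eta L})$, and let $x_0$ minimize $F$. Every point has residual at least $\frac a2(L-1/\eta)$, which is unbounded in $\lambda$. ∎

### B. ProxRound

**Proof of Lemma 4.1.** Optimality in step 2 gives
$$v:=\nabla H(x_t)-e_t-L\bar\delta_t\in\partial\bar\Phi(\bar x_t).$$
By (6) and the inequality $\bar\Phi(\bar x_t)-\Phi(x_t)\le\langle v,\bar\delta_t\rangle$,
$$\begin{aligned}E_tF(x_{t+1})-F(x_t)&=\bar\Phi(\bar x_t)-\Phi(x_t)-\langle\nabla H(x_t),\bar\delta_t\rangle-E_tB_H(x_{t+1},x_t)\\&\le-\langle e_t,\bar\delta_t\rangle-L\|\bar\delta_t\|^2-E_tB_H(x_{t+1},x_t).\end{aligned}$$
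Young's inequality gives the first claim.

The function $\Phi(y)-\bar\Phi(\bar x_t)-\langle v,y-\bar x_t\rangle$ is nonnegative. By (6), it has conditional mean zero at $y=x_{t+1}$. It therefore vanishes there almost surely, so $v\in\partial\Phi(x_{t+1})$. By (5) and (4),
$$\mathcal R_\eta(x_{t+1})\le\sqrt{6LB_H(x_{t+1},x_t)}+L\|\bar\delta_t\|+\|e_t\|.$$
Cauchy–Schwarz with weights $6,2,1$ gives the second claim. ∎

**Proof of Lemma 4.2.** At level $J$ we have $e_t=0$. Otherwise $e_t=e_{a(t)}+\zeta_t$, where the sampling noise $\zeta_t$ has conditional mean zero and conditional variance $\sigma^2(x_{a(t)},x_t)/b_{j_t}$.

Under Rule G the parent relation is deterministic. Under Rule S it becomes deterministic after conditioning on all the $U_t$, and the $\zeta_t$ remain martingale differences. In either case, $E\|e_t\|^2$ is the expected sum of $\|\zeta_{t'}\|^2$ over $t$ and its ancestors of level below $J$.

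Noise created at a time of level $j$ enters these sums until just before the next time of level at least $j$. Under Rule G this waiting time is $2^j$. Under Rule S it is geometric with mean $2^j$ and independent of the past. Summing over times proves the lemma. ∎

**Proof of Lemma 4.4.** The function $h_i=\frac{L_i}2\|\cdot\|^2-f_i$ is convex and $2L_i$-smooth, and
$$\frac{\tilde L}{L_i}\big(\nabla f_i(y)-\nabla f_i(x)\big)=\tilde L(y-x)-\frac{\tilde L}{L_i}\big(\nabla h_i(y)-\nabla h_i(x)\big).$$
The first term on the right does not depend on $i$. Since $\frac1n\sum_ih_i=H+\frac{\tilde L-1/\eta}2\|\cdot\|^2$ and $1/\eta\ge L$, inequality (4) gives
$$\sigma^2(x,y)\le\frac{4\tilde L}n\sum_iB_{h_i}(y,x)\le4\tilde LB_H(y,x)+2\tilde L(\tilde L-L)\|y-x\|^2.\tag{10}$$

Fix a window $a\le t<a+m$; the sums below run over it. Put $B_t=B_H(x_{t+1},x_t)$, $X=\sum B_t$ and $Y=\frac L2\sum\|\bar\delta_t\|^2$. We have the identity
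$$B_H(x_{a+m},x_a)=X+\sum\langle\nabla H(x_t)-\nabla H(x_a),\delta_t\rangle.$$
In expectation, $\delta_t$ may be replaced by $\bar\delta_t$. By (4) and Cauchy–Schwarz, the resulting sum is at most
$$\Big(\sum\sqrt{6LB_t}\Big)\Big(\sum\|\bar\delta_t\|\Big)\le m\sqrt{12XY}\le\sqrt3\,m(X+Y).$$
Hence $EB_H(x_{a+m},x_a)\le3mE(X+Y)$.

If $\tilde L=L$, the last term of (10) vanishes. Otherwise $\Lambda<\infty$ implies $\mu>0$. The vectors $\delta_t-\bar\delta_t$ are martingale differences, and $E\|\delta_t-\bar\delta_t\|^2\le E\|\delta_t\|^2\le2EB_t/\mu$. Therefore
$$E\|x_{a+m}-x_a\|^2\le\frac{4m}LEY+\frac4\mu EX.$$
Substituting into (10) gives
$$E\sigma^2(x_a,x_{a+m})\le(12m\kappa^2L+8\Lambda)\,E(X+Y).$$
A time $t$ of level $j<J$ has parent $t-2^j$, and for fixed $j$ these windows are disjoint. Summing with $m=2^j$ proves the lemma. ∎

**Proof of Lemma 4.6.** Fix $t\ge1$ and a coordinate $c$. Because we round from $x_t$, there are $h,h'\ge0$ and $p\in[0,1]$ such that, up to a common sign,
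$$\delta_{t,c}=h+h'\mathbf 1_{U_t\le p},\qquad\bar\delta_{t,c}=h+ph'.$$
Thus
$$E_t[U_t\delta_{t,c}^2]=\tfrac12h^2+\tfrac12p^2(2hh'+h'^2)\le\tfrac12\bar\delta_{t,c}^2.$$
For $\nu=2^{-j-1}$, this bound and the common sign give
$$E_t\big[\|\delta_t\|^2\mathbf 1_{U_t>\nu}\big]\le\frac{\|\bar\delta_t\|^2}{2\nu},\qquad\big\|E_t[\delta_t\mathbf 1_{U_t>\nu}]\big\|\le\|\bar\delta_t\|.\tag{11}$$

Let $\xi_t=x_t-x_{t'}$, where $t'\le t$ is the last time of level greater than $j$. Then $\xi_1=0$ and $\xi_{t+1}=(\xi_t+\delta_t)\mathbf 1_{U_t>\nu}$. By (11) and Young's inequality,
$$\begin{aligned}E_t\|\xi_{t+1}\|^2&\le(1-\nu)\|\xi_t\|^2+2\|\xi_t\|\|\bar\delta_t\|+\frac{\|\bar\delta_t\|^2}{2\nu}\\&\le\Big(1-\frac\nu2\Big)\|\xi_t\|^2+\frac5{2\nu}\|\bar\delta_t\|^2.\end{aligned}$$
Summing over $1\le t<T$ gives $\sum E\|\xi_t\|^2\le5\nu^{-2}\sum E\|\bar\delta_t\|^2$.

Time $t+1$ has level $j$ exactly when $\nu<U_t\le2\nu$. Its displacement from its parent is then $\xi_t+\delta_t$. Since $\sigma^2(x,y)\le\tilde L^2\|y-x\|^2$,
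$$V_j\le\tilde L^2\sum\Big(2\nu E\|\xi_t\|^2+\frac{E\|\bar\delta_t\|^2}\nu\Big)\le\frac{11\tilde L^2}\nu\cdot\frac{2S}L=44\cdot2^j\kappa^2LS.\qquad∎$$

### C. Lower bounds

**Proof of Lemma 5.1.** Let $\dot w_t$ collect the entries of $\dot w$ at the keys of stage $t$. Let $\dot s_t$ collect the entries of $\dot s$ at those keys of stage $t$ with $\frac12\le|s_{tm}|\le1$, and put $\dot s_0=0$. The derivatives of $\theta$ vanish at all other keys. So the first and second derivatives of $\gamma_t$ along $\dot u$ are $O(\|\dot s_t\|/\sqrt k)$ and $O(\|\dot s_t\|^2/k)$.

Let $\omega_t$ be the sum of $\dot w_{tm}^2$ over the $m$ with $1\le|w_{tm}|\le2$. The second derivative of $\gamma_{t-1}\sum_m\rho(w_{tm})$ is
$$O\big(\|\dot s_{t-1}\|^2+\|\dot s_{t-1}\|\|\dot w_t\|+\omega_t\big).$$
By Young's inequality, its absolute value is at most $\frac1{64}\|\dot w_t\|^2+K(\|\dot s_{t-1}\|^2+\omega_t)$ for a universal $K$. With this $K$, the $\psi$-terms of $P$ contribute at least $K\sum_t(\|\dot s_t\|^2+\omega_t)$ and at most $O(\|\dot u\|^2)$. Hence
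$$-\tfrac1{64}\|\dot u\|^2\le\nabla^2P[\dot u,\dot u]\le O(\|\dot u\|^2).$$

Since $n/n_m\le2k$, the bracket in $Z_m$ is $O(k\tau)$. Its first derivative is $O(k\|\dot w_t\|)$ and its second is $O(k\|\dot w_t\|^2/\tau)$. The $t$-th term of $Z_m$ therefore has second derivative
$$O\Big(\tau\|\dot s_{t-1}\|^2+\sqrt k\,\|\dot s_{t-1}\|\|\dot w_t\|+\frac k\tau\|\dot w_t\|^2\Big).$$
The middle term is at most the sum of the other two.

Finally, $P$ and $Z_m$ vanish at $0$ and are $M_0$-Lipschitz for some $M_0=M_0(N,k,\tau)$. They are thus $O(M_0R)$ on the support of $\chi$. We also have $\|\nabla\chi\|=O(1/R)$ and $\|\nabla^2\chi\|=O(1/R^2)$. It follows that $\|\nabla(\chi P)\|=O(M_0)$ and
$$\|\nabla^2(\chi P)-\chi\nabla^2P\|+\|\nabla^2(\chi Z_m)-\chi\nabla^2Z_m\|=O(M_0/R).$$
Take $R$ so large that this error is below $\min\{1/64,\,k/\tau\}$. The bound on $|P|$ is immediate from its definition. ∎

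**Proof of Lemma 5.2.** Fix the algorithm's random seed, put $h=\lceil k/4\rceil$, and count the output as a final query. There are at most $Nh$ queries. Divide them into consecutive phases of $h$ queries.

At the start of phase $t$, disclose all keys of stages before $t$. After a query $(m,u)$ has been chosen in phase $t$, also disclose key $(t,m)$. Call a query *lucky* if $\|u\|^2\le2R^2$ and some key that was undisclosed when the query was chosen has a coordinate of absolute value at least $1/4$.

Consider a query in phase $t$ that is not lucky. If $\|u\|^2>2R^2$, the reply is zero. Otherwise the following hold in a neighbourhood of $u$.

- $A_t\le(h-1)/k<1/4$, and $A_{t'}=0$ for $t'>t$. Hence $\gamma_{t'}=0$ for all $t'\ge t$.
- The $\psi$-terms of undisclosed keys vanish.
- For each undisclosed key $(t,m')$, the term $\rho(w_{tm'})$ in $P$ cancels the term $-\rho_\tau(w_{tm'})$ in $Z_m$.

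So the reply is given by a formula that involves only the disclosed keys, including $(t,m)$.

Run a simulation that answers every query by this formula. It agrees with the real run up to and including the choice of the first lucky query. In the simulation, the undisclosed keys are uniform given the past. A point with $\|u\|^2\le2R^2$ has at most $32R^2$ blocks with a coordinate of absolute value at least $1/4$. Each query is therefore lucky with probability at most $32R^2/q$.

For $q\ge64NhR^2$, with probability at least $1/2$ no query is lucky. The output then has $\|u\|^2>2R^2$ or $A_N<1/4$. ∎

**Proof of Lemma 5.3.**

*Smoothness.* For the box, $C\lambda/\alpha^2=L'/2$. By Lemma 5.1, $f$ is $L'/2$-smooth and each $f_i$ is $(1+\sqrt n)L'/2$-smooth. These constants are at most $L$ and $\tilde L$, respectively.

For the quantizer, let $\dot x=(\beta\dot s,\alpha\dot w)$. Lemma 5.1 and $0\le\phi''\le1$ give
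$$-C\lambda\|\dot u\|^2\le\nabla^2f[\dot x,\dot x]\le L\|\dot x\|^2-\frac\lambda{32}\|\dot u\|^2.$$
By (9), $L\|\dot x\|^2\ge2C\lambda\|\dot u\|^2$. The right side thus also bounds the absolute value of the middle, and $f$ is $L$-smooth. For the components,
$$|\nabla^2f_i[\dot x,\dot x]|\le L\|\dot x\|^2+C\lambda\tau\|\dot s\|^2+\Big(\frac{C\lambda k}\tau-\frac\lambda{32}\Big)\|\dot w\|^2.$$
Here $C\lambda\tau=(\tilde L-L)\beta^2$, and the last coefficient equals $\lambda(\kappa-1)/32\le(\tilde L-L)\alpha^2$. So each $f_i$ is $\tilde L$-smooth.

*Initial gap.* We have $f_0\ge0$ on the feasible set. This is clear for the box. For the quantizer, each nonzero block contributes $\frac{7\lambda}{16}-\frac\mu2(\alpha^2+\beta^2)$, which is nonnegative by (9). Since $F(0)=0$, the gap is at most $C\lambda Nk\le\Delta$.

*Residual.* Points with $\partial_\eta r(x)=\emptyset$ have infinite residual. Otherwise $x$ is feasible. Take $v\in\partial_\eta r(x)$ and put $p=\nabla f(x)+v$. Every feasible $x'$ satisfies
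$$\langle v,x'-x\rangle\le\frac{\|x'-x\|^2}{2\eta}.\tag{12}$$
For the box, convexity allows us to replace the right side by zero.

*Case 1: $\|u\|\ge R$.* Use (12) with $x'=0$. For the box,
$$\langle\nabla f_0(x)+v,x\rangle\ge\frac\lambda2\sum_bw_b\ge\frac\lambda4\|u\|^2.$$
For the quantizer there are $\|u\|^2/2$ nonzero blocks, so (9) gives
$$\langle\nabla f_0(x)+v,x\rangle\ge\frac{\|u\|^2}2\Big(\frac{3\lambda}8-\mu(\alpha^2+\beta^2)\Big)\ge\frac\lambda8\|u\|^2.$$
In both cases $\langle p,x\rangle\ge\lambda\|u\|(\|u\|/8-M)$ and $\|x\|\le\beta\|u\|$. Thus $\|p\|\ge\lambda(R/8-M)/\beta$, which exceeds $8\epsilon$ for large $R$.

*Case 2: $\|u\|<R$ and $A_N<1/2$.* Now $\chi=1$ near $u$. Let $t$ be the first stage with $A_t<1/2$. Then $\gamma_{t-1}=1$, and more than $k/2$ keys of stage $t$ have $\theta(s_{tm})<1$. Fix such a key, and let $(p_1,p_2)$ be the corresponding block of $p$.

For the box, $0\le s_{tm}=w_{tm}<1$, so the direction $(1,1)$ is feasible in this block. All coordinates are in $[0,1]$, which gives $\partial P/\partial w_{tm}\ge1$ and $\partial P/\partial s_{tm}\ge0$. Hence $\alpha(p_1+p_2)\le-\lambda/2$.

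For the quantizer, the block is at $(0,0)$, and $\partial P/\partial w_{tm}=1$. Apply (12) to the two moves of this block to $(\pm\beta,\alpha)$ and average. This gives $\alpha v_2\le(\alpha^2+\beta^2)/(2\eta)$. Since
$$\frac{\partial f}{\partial w_{tm}}=\frac\lambda2-\frac{\alpha^2+\beta^2}{2\eta}-\lambda,$$
we obtain $\alpha p_2\le-\lambda/2$.

In both instances, each of these blocks has $p_1^2+p_2^2\ge\lambda^2/(8\alpha^2)$. Therefore
$$\|p\|^2>\frac{k\lambda^2}{16\alpha^2}=\frac{k\lambda L'}{32C}=64\epsilon^2.\qquad∎$$
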